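# The Last Iterate Is One Step from a Good Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra (2026) proved that the last iterate of projected subgradient descent, run with arbitrary positive steps, is worse than the best iterate of a suffix by at most $2rL\rho$. Here $r$ is the rank of the suffix, $L$ is the Lipschitz constant, and $\rho$ is the largest step length. We give a direct three-paragraph proof. Earlier proofs produce pairwise obtuse vectors in an open halfspace and count them. We instead take a linear dependence among $r+1$ displacements and use the absolute values of its coefficients as averaging weights. The resulting average is nearly as good as the best iterate and lies within $\rho$ of the last one. This gives the factor $r+1$, and a short optional refinement gives $r$. The construction of the average needs no Lipschitz assumption.

## 1 Introduction

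Under the usual decreasing steps, the last iterate of subgradient descent can trail the optimal rate by a factor $\log n$, and by no more (Shamir and Zhang, 2013; Harvey et al., 2019). The examples that exhibit this loss have growing dimension, which led Koren and Segal (2020) to ask what happens when the dimension is fixed.

Beretta et al. (2026a) removed the logarithm for constant steps. Dewasurendra (2026, Theorem 1) extended their argument to all positive steps and obtained

$$f(x_n)-\min_{s\le t\le n}f(x_t)\le 2rL\max_{s\le t<n}\eta_t\|g_t\|, \tag{1}$$

where $r$ is the dimension of the affine hull of $x_s,\dots,x_n$. Optimal anytime rates in fixed dimension follow from (1) by routine calculations.

Both proofs look at the last visits to equally spaced objective levels and show that these points make obtuse angles at $x_n$. Most of the effort goes into getting the sign of the inner products exactly right. One must show that no level is skipped and then deal with adjacent levels, for which the first step away from the higher point may go the wrong way. Dewasurendra separates the levels by parity. The revised version of Beretta et al. (2026a), the simplest earlier argument we know, measures distances to midpoints and offsets the bad step by the following step of the same size.

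We show that the sign does not matter. The bad step adds at most one squared step length to an inner product, and an error of this size does not accumulate under averaging.

**Contributions.** We construct a convex combination of $r+1$ good iterates that lies within one step length of $x_n$.

- The construction proves (1) in full. It needs no bound on how fast the objective changes between iterates, no treatment of adjacent levels, no halfspace, and no lemma on obtuse vectors.
- It gives the factor $r+1$. A refinement gives $r$, which extends the constant-step bound of Beretta et al. (2026a) to arbitrary steps and halves the rank term in the anytime rates.
- It applies to convex objectives that are not globally Lipschitz.

The last visits and the midpoint comparator are due to Beretta et al. (2026a). Taking absolute values in a linear dependence is a classical device from the theory of reflection groups (Bourbaki, 1968, Ch. V, §3.5). Our contribution is to allow positive inner products and to use that device to build a point near $x_n$.

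## 2 Setting

We keep the assumptions of Dewasurendra (2026). The feasible set $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed, and convex. The objective $f$ is convex on a neighborhood of $\mathcal X$, and

$$\|g\|\le L\qquad\text{for all }x\in\mathcal X,\ g\in\partial f(x). \tag{2}$$

In particular, $f$ is $L$-Lipschitz on $\mathcal X$. A constrained minimizer $x^*$, with value $f^*$, is needed only for the rates in Sections 4 and 5. Given $x_1\in\mathcal X$, the iterates are

$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad g_t\in\partial f(x_t),\quad \eta_t>0, \tag{3}$$

where steps and subgradients may be chosen by any rule.

Fix $1\le s<n$ and write

$$\begin{aligned}
m&=\min_{s\le t\le n}f(x_t), & r&=\dim\operatorname{span}\{x_n-x_t:s\le t\le n\},\\
\rho&=\max_{s\le t<n}\eta_t\|g_t\|, & \gamma&=\max_{s\le t<n}\eta_t\|g_t\|^2.
\end{aligned}$$

Then $r\le d$, and (2) gives $\gamma\le L\rho\le L^2\max_{s\le t<n}\eta_t$.

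Nonexpansiveness of the projection and the subgradient inequality give the standard estimate

$$\|x_{t+1}-z\|^2-\|x_t-z\|^2\le\eta_t^2\|g_t\|^2-2\eta_t\{f(x_t)-f(z)\},\qquad z\in\mathcal X. \tag{4}$$

## 3 A Direct Conversion

**Theorem 1** (One step from a good average). *Some convex combination $y$ of at most $r+1$ of the iterates $x_s,\dots,x_n$ satisfies*

$$f(y)\le m+r\gamma\qquad\text{and}\qquad\|x_n-y\|\le\rho. \tag{5}$$

*Consequently,*

$$f(x_n)-m\le r\gamma+L\rho\le(r+1)L\rho. \tag{6}$$

This contains (1). If $r\ge1$ then $r+1\le2r$, and if $r=0$ then the suffix is constant and both sides of (1) vanish.

*Proof.* For $j=0,\dots,r$, let $p_j$ be the last of $x_s,\dots,x_n$ whose value is at most $m+j\gamma$, and put $v_j=x_n-p_j$. These points may coincide with each other or with $x_n$. Since $p_j$ is better than every later iterate, $f(p_0)\le\dots\le f(p_r)$.

Let $i<j$ and $z=(p_i+p_j)/2$. By convexity, $f(z)\le f(p_j)$ and $f(z)\le m+j\gamma-\gamma/2$. Follow the trajectory from $p_j$ to $x_n$ and apply (4). The first step, if there is one, starts at value at least $f(z)$, so it increases the squared distance to $z$ by at most $\rho^2$. Every later step starts at value above $m+j\gamma\ge f(z)+\gamma/2$, so it does not increase that distance. Hence

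$$\langle v_i,v_j\rangle=\|x_n-z\|^2-\|p_j-z\|^2\le\rho^2. \tag{7}$$

The $r+1$ vectors $v_j$ lie in a space of dimension $r$, so $\sum_j\lambda_jv_j=0$ for some coefficients with $\sum_j|\lambda_j|=1$. Set $y=\sum_j|\lambda_j|p_j$. Convexity gives $f(y)\le m+r\gamma$. The weights $w_{ij}=|\lambda_i\lambda_j|-\lambda_i\lambda_j$ are nonnegative, vanish for $i=j$, and sum to $1-(\sum_j\lambda_j)^2\le1$. Therefore

$$\|x_n-y\|^2=\Big\|\sum_j|\lambda_j|v_j\Big\|^2-\Big\|\sum_j\lambda_jv_j\Big\|^2=\sum_{i,j}w_{ij}\langle v_i,v_j\rangle\le\rho^2. \tag{8}$$

This proves (5), and (6) follows from $f(x_n)\le f(y)+L\rho$. □

The proof of (1) is now complete. If the contribution of the first step to (7) is kept rather than bounded by $\rho^2$, the same construction gives a slightly better constant. Appendix A has the calculation.

**Proposition 2** (Unit constant). *Every trajectory of* (3) *satisfies*

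$$f(x_n)-m\le rL\rho. \tag{9}$$

Neither the radius in (5) nor the bound (9) can be multiplied by a universal constant smaller than one. Take $f(x)=\max\{x,-\varepsilon x\}$ on $\mathbb R$ with $0<\varepsilon<1$, and make one step from $0$ with subgradient $-\varepsilon$ and step size $1/\varepsilon$. Then $x_n=1$, $m=0$, $r=L=\rho=1$, and $\gamma=\varepsilon$. Equality holds in (9), and the set $\{f\le m+r\gamma\}$ is at distance $1-\varepsilon$ from $x_n$.

## 4 Anytime Rates for Convex Objectives

As in Dewasurendra (2026), rates follow by finding one good iterate in the second half of the run. In this section and the next, $n\ge2$ and $s=\lfloor n/2\rfloor$.

**Corollary 3** (Square-root steps). *If $\mathcal X$ has diameter at most $D$ and $\eta_t=\alpha D/(L\sqrt t)$ with $\alpha>0$, then*

$$f(x_n)-f^*\le\frac{DL}{\sqrt n}\{\alpha^{-1}+\alpha+2\alpha r\}.$$

Appendix B gives the proof. The earlier bound has $4\alpha r$ as its last term.

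## 5 Anytime Rates under Strong Convexity

Suppose that $f(z)\ge f(x)+\langle g,z-x\rangle+\frac\mu2\|z-x\|^2$ for all $x,z\in\mathcal X$ and $g\in\partial f(x)$, where $\mu>0$.

**Corollary 4** (Harmonic steps).

1. *If $\eta_t=1/(\mu t)$, then $f(x_n)-f^*\le(3r+\tfrac52)L^2/(\mu n)$.*
2. *If $\eta_t=2/\{\mu(t+1)\}$, then $f(x_n)-f^*\le(4r+3)L^2/(\mu n)$.*

Appendix C treats the two schedules together. The constants in Dewasurendra (2026, Theorem 6) are $6r+3$ and $8r+4$.

## 6 Discussion

All three proofs start from (4) and from last visits to objective levels. Table 1 shows what each needs beyond that.

Table 1: Three proofs of the bound between the last and best iterates.

| | Dewasurendra (2026) | Beretta et al. (2026a), revised | Theorem 1 |
|---|---|---|---|
| Steps covered | arbitrary | constant | arbitrary |
| Bound on one-step changes of $f$ | needed | needed | not needed |
| Distinct last visits | needed | needed | not needed |
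| Adjacent levels | parity split | two-step estimate | no special case |
| Use of dimension | halfspace and obtuse-vector lemma | halfspace and obtuse-vector lemma | identity (8) |
| Factor | $2r$ | $d+1$, refined to $d$ | $r+1$, refined to $r$ |

**Why the proof is shorter.** A counting argument must certify that it has many different vectors and that their inner products have the right sign. Spreading the levels further apart would avoid the adjacent-level problem at the cost of a factor of two, but one would still have to show that each last visit is close to its level. Identity (8) requires neither certificate. It accepts repeated or zero vectors, and it turns any nonnegative bound on the cross terms into the same bound on a squared distance.

**Where the Lipschitz constant enters.** The proof of (5) does not use (2). Without that assumption, the subgradient inequality at $x_n$ still gives

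$$f(x_n)-m\le r\gamma+\rho\|g_n\|\qquad\text{for every }g_n\in\partial f(x_n).$$

Every quantity on the right can be read off the run.

**Limits.** For $d\ge3$, the construction of Beretta et al. (2026a, Theorem 8) climbs from a minimizer by at least $(d-2)\eta L^2/8$ with constant step $\eta$. Linear growth in the rank is thus necessary, but we do not determine the best constant for large $r$. Our argument also requires exact subgradients. With noise, square-root steps can lose a logarithm even on the line (Beretta et al., 2026b).

## 7 Conclusion

On a suffix of rank $r$, the last iterate is within one step length of an average of $r+1$ iterates whose values are within $r\gamma$ of the best. One distance estimate and one linear dependence prove this, and the fixed-dimensional last-iterate theorem follows with a smaller constant.

## References

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. (2026a). A minimax analysis of the last iterate of the subgradient method in finite dimension. *arXiv preprint arXiv:2607.15980*. An earlier version was titled "Sharp dimension dependence for the last iterate of the subgradient method." Numbered references are to the revised version.

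Beretta, G., Cesari, T., and Colomboni, R. (2026b). The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. *arXiv preprint arXiv:2610.30143*.

Bourbaki, N. (1968). *Groupes et algèbres de Lie, Chapitres 4, 5 et 6*. Hermann, Paris.

Dewasurendra, P. (2026). Anytime last iterates in fixed dimension. Preprint.

Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*, PMLR 99, pages 1579–1613.

Koren, T. and Segal, S. (2020). Open problem: Tight convergence of SGD in constant dimension. In *Conference on Learning Theory*, PMLR 125, pages 3847–3851.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, PMLR 28, pages 71–79.

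## A The Unit Constant

The case $r=0$ of Proposition 2 is trivial. For $r\ge1$ we prove the stronger bound $f(x_n)-m\le(r-1)\gamma+L\rho$. Suppose it fails. Keep the notation of the proof of Theorem 1 and put $\Delta_j=f(x_n)-f(p_j)$. Since $\gamma\le L\rho$,

$$\Delta_0\ge\dots\ge\Delta_r>0,\qquad \Delta_i>L\rho\quad\text{for }i<r.$$

Let $i<j$ and let $t$ be the time of the last visit $p_j$. Then $t<n$ because $\Delta_j>0$. The midpoint $z$ satisfies $2\{f(p_j)-f(z)\}\ge\Delta_i-\Delta_j$, and only step $t$ can increase the distance to $z$. The argument for (7) therefore gives

$$\langle v_i,v_j\rangle\le\eta_t^2\|g_t\|^2-\eta_t(\Delta_i-\Delta_j).$$

The number $\ell=L\eta_t\|g_t\|$ satisfies $0\le\ell\le L^2\eta_t$ and $\ell\le L\rho<\Delta_i$. Thus

$$L^2\langle v_i,v_j\rangle\le\ell(\ell-\Delta_i+\Delta_j)\le\ell\Delta_j<\Delta_i\Delta_j.$$

Let $S=\sum_j|\lambda_j|\Delta_j$. By convexity, $0<S\le f(x_n)-f(y)\le L\|x_n-y\|$. In particular $y\ne x_n$, so some weight in (8) is positive. It follows that

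$$S^2\le L^2\sum_{i,j}w_{ij}\langle v_i,v_j\rangle<\sum_{i,j}w_{ij}\Delta_i\Delta_j=S^2-\Big(\sum_j\lambda_j\Delta_j\Big)^2,$$

which is impossible. □

## B The Convex Suffix

Write $A_t=\|x_t-x^*\|^2\le D^2$. Take $z=x^*$ in (4), divide by $\eta_t$, and sum over $s\le t<n$. The steps decrease, so summation by parts gives

$$2(n-s)(m-f^*)\le\sum_{t=s}^{n-1}\frac{A_t-A_{t+1}}{\eta_t}+(n-s)L^2\eta_s\le\frac{D^2}{\eta_{n-1}}+(n-s)L^2\eta_s.$$

Using $n-s\ge n/2$ and adding (9),

$$f(x_n)-f^*\le\frac{D^2}{n\eta_{n-1}}+\Big(r+\frac12\Big)L^2\eta_s.$$

We have $\eta_{n-1}\ge\alpha D/(L\sqrt n)$. Since $s\ge n/4$, we also have $\eta_s\le2\alpha D/(L\sqrt n)$. Corollary 3 follows. □

## C The Strongly Convex Suffix

Both schedules decrease, start at $\eta_1=1/\mu$, and satisfy $\eta_{t+1}^{-1}-\mu\le\eta_t^{-1}$. With $A_t=\|x_t-x^*\|^2$, put $E_t=\frac12(\eta_t^{-1}-\mu)A_t$, so that $E_t\ge0$ and $E_1=0$. Strong convexity subtracts a further $\mu\eta_tA_t$ from the right side of (4) at $z=x^*$. Hence

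$$f(x_t)-f^*\le E_t-\frac{A_{t+1}}{2\eta_t}+\frac{\eta_tL^2}2\le E_t-E_{t+1}+\frac{\eta_tL^2}2. \tag{10}$$

Strong convexity and optimality of $x^*$ also give $f(x_t)-f^*\ge\mu A_t/2\ge\mu\eta_tE_t$. Substituting this in (10),

$$E_{t+1}\le(1-\mu\eta_t)E_t+\mu\eta_t\frac{L^2}{2\mu},$$

so $E_t\le L^2/(2\mu)$ for all $t$ by induction. Average (10) over $s\le t<n$, use $n-s\ge n/2$, and add (9) to get

$$f(x_n)-f^*\le\frac{L^2}{\mu n}+\Big(r+\frac12\Big)L^2\eta_s.$$

For the first schedule, $s\ge n/3$ gives $\eta_s\le3/(\mu n)$. For the second, $s+1\ge n/2$ gives $\eta_s\le4/(\mu n)$. Corollary 4 follows. □

## D Scope and Attribution

- Beretta et al. (2026a) introduced last visits to objective levels and the study of inner products of their displacements. Section 4.1 of their revised version uses the midpoint comparator, and that version proves (9) with right side $d\eta L^2$ for a constant step $\eta$.
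- Dewasurendra (2026) formulated the conversion for arbitrary steps in terms of suffix rank and realized step length, and derived anytime rates from it. Our Corollaries 3 and 4 are those rates with better constants.
- For vectors with pairwise nonpositive inner products, the fact that $\sum_j\lambda_jv_j=0$ forces $\sum_j|\lambda_j|v_j=0$ is classical (Bourbaki, 1968, Ch. V, §3.5). Display (8) is the same calculation with an error term.

No result from these works is used without proof. To our knowledge, the approximation statement (5), the resulting proof of (1), and the bound (9) for arbitrary steps are new.
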